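\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}
\newtheorem{Co}{Corollary}
\newtheorem{Le}{Lemma}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\df}{\,{\rm d}}

\begin{document}

\title{Winding-number conditions for minimum phase, with a sharp H\"older threshold and implications for phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The no-encirclement test for minimum phase is known for signals that stay away from the origin. We extend it to bounded continuous single-sideband signals whose trajectory may reach the origin, with no assumption of carrier, band limitation or decay. If such a signal is locally H\"older continuous, or its trajectory has finite length, then it is of minimum phase as soon as there are unencircled points arbitrarily close to the origin. This condition is also necessary when the trajectory has zero area near the origin and an explicit index of the intensity is less than one. The bound one cannot be raised. Among moduli of continuity, the H\"older condition is the exact threshold: for every modulus not dominated by a power, we construct a signal with that modulus which passes the test and is not of minimum phase. For locally H\"older or finite-length signals we also prove that Kramers--Kronig reconstruction is continuous, in a weighted mean-square sense, as a carrier or a fixed finite set of pilots is switched off.
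\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{inimum} phase signals are those whose phase is the logarithmic Hilbert transform of their modulus. They are the signals that a Kramers--Kronig (KK) receiver recovers from an intensity measurement \cite{KK}. Mecozzi \cite{Mecozzi} showed how to recognize them from a plot of the field. He considers $E(t)=\bar E+E_s(t)$, where $\bar E\neq0$ is a carrier, $E_s$ is a finite train of band-limited single-sideband pulses, and $E(t)$ never vanishes. The winding number of the trajectory about the origin then counts the zeros of $E$ in the lower half plane, so $E$ is of minimum phase exactly when this number is zero. Wider classes of signals are left open in \cite{Mecozzi}, and the case without carrier is treated by an informal limit $\bar E\to0$.

Winding numbers are known to work under much weaker smoothness assumptions, for instance in the Wiener algebra \cite{Krein} and for functions of vanishing mean oscillation \cite{BN}. These index theorems require the signal to be bounded away from zero. When the trajectory reaches the origin, the winding number is undefined. Moreover, the signal can then contain a singular all-pass factor, which spoils the phase reconstruction without producing any zero in the half plane.

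The closest results on such factors bound the set of constants $w$ for which $E-w$ has one. This set has capacity zero \cite{Rudin}, and it is countable under suitable conditions on the derivative \cite{CS,IK}. Dyakonov \cite{Dyakonov} used Wronskians to bound the singular factors of all linear combinations of finitely many sufficiently smooth functions. None of these statements decides whether a prescribed value, such as $w=0$, is exceptional.

Here we do so by looking at the winding numbers about points near the origin. Let $\nu$ be their lower limit, and let $N$ be the number of zeros in the half plane, a singular factor counting as infinitely many. We prove that
\begin{equation}
N\le \nu\le N+\kappa, \label{main}
\end{equation}
where $\kappa$ is an explicit functional of the intensity. The first inequality holds for a class that contains all bounded single-sideband signals that are locally H\"older or have a trajectory of finite length. The second holds when the trajectory has zero area near the origin. In the setting of \cite{Mecozzi} one has $\kappa=0$, and (\ref{main}) is the theorem proved there.

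Our main results are the first inequality and the determination of the moduli of continuity for which $\nu=0$ implies minimum phase. To our knowledge both are new. They show that one sequence of unencircled points tending to the origin, however sparse, excludes every singular factor of a H\"older signal, and that no weaker modulus of continuity has this property. The proof of the inequality borrows the Wronskian from \cite{Dyakonov}. It also borrows the use of domains tangent to the circle along a Carleson set, which is familiar from the Korenblum--Roberts theory \cite{Korenblum,Roberts} and from \cite{Ivrii,IK}. The second inequality in (\ref{main}) is more elementary, and is a level-set form of Carleson's formula for the Dirichlet integral \cite{Carleson60}.

Section \ref{sec:cond} proves (\ref{main}) and derives the conditions for minimum phase. Section \ref{sec:sharp} establishes the H\"older threshold. We then turn to the KK receiver, to examples that mark the limits of the test, and to the dual problem for causal filters.

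\section{Necessary and sufficient conditions for minimum phase}\label{sec:cond}

We use the convention $\tilde E(\omega)=\int e^{i\omega t}E(t)\df t$ of \cite{Mecozzi}. A \emph{signal} is a bounded continuous function $E\not\equiv0$ on $\R$ whose Fourier transform, as a distribution, vanishes for $\omega<0$. Equivalently, $E$ extends to a bounded analytic function in the lower half plane. We transfer it to the unit disc $\D$ by
\[
f(z)=E(t),\qquad z=\frac{t+i}{t-i}.
\]
Then $f\in H^\infty$, and $f$ is continuous on $\overline\D\setminus\{1\}$. We write $m$ for normalized length on $\T=\partial\D$, $P[\cdot]$ for the Poisson integral, and $d(z,K)$ for the distance from $z$ to $K$. The letters $c,C$ denote positive constants.

Recall the factorization $f=\Theta F$ \cite{Garnett}. The outer factor satisfies $\log|F|=P[\log|f|]$ and $F(0)>0$. The inner, or all-pass, factor $\Theta$ is a Blaschke product times a singular factor $S_\sigma$, where $|S_\sigma|=e^{-P[\sigma]}$ and $\sigma$ is a positive singular measure. The signal is of \emph{minimum phase} if $\Theta$ is constant. This happens exactly when, almost everywhere and modulo $2\pi$, its phase differs by a constant from
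\begin{equation}
\frac1{2\pi}\,{\rm p.v.}\!\int_\R\Big[\frac1{t'-t}-\frac{t'}{1+t'^2}\Big]\log|E(t')|^2\df t'. \label{hilbert}
\end{equation}
Let $N(E)$ be the number of zeros of $f$ in $\D$ if $\sigma=0$, and put $N(E)=\infty$ otherwise. Minimum phase then means $N(E)=0$.

We use the following standard facts \cite{Garnett,MR}. At $\sigma$-almost every point, $P[\sigma]$ tends radially to $\infty$. A function $g\in H^\infty$ is outer if and only if $\log|g(0)|=\int\log|g|\df m>-\infty$. If a product of two bounded analytic functions is outer, so is each factor. An outer function composed with an analytic self-map of $\D$ is outer.

Let $\Gamma$ be the closure of the trajectory $E(\R)$. For $w\notin\Gamma$, let $\phi_w$ be a continuous phase of $E-w$, and set
\begin{equation}
n(w)=\lim_{T\to\infty}\frac1{\log T}\int_1^T\frac{\phi_w(-t)-\phi_w(t)}{2\pi}\,\frac{{\rm d}t}{t}. \label{wind}
\end{equation}
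If $E$ has a common limit at $\pm\infty$, this is the ordinary clockwise winding number about $w$. The logarithmic mean is needed only for trajectories that do not close. The first lemma is a version of the classical argument principle.

\begin{Le}\label{le:wind}
For every signal and every $w\notin\Gamma$, the limit (\ref{wind}) exists in $[0,\infty]$ and equals $N(E-w)$.
\end{Le}

\begin{proof}
Take $w=0$ and regard $\Theta$ and $F$ as functions of $t$. Near each real point $|E|$, and hence $|\Theta|$, is bounded below. So $\Theta$ is the product of $e^{-i\omega_0t}$, with $\omega_0\ge0$, and a Blaschke product analytic across $\R$. Its phase is nonincreasing, with total decrease $2\pi N(E)$, and contributes $N(E)$ to (\ref{wind}).

The function $G=\log F$ is continuous up to $\R$ and has bounded real part. Cauchy's theorem for $G(t)/t$ on a half annulus gives
\[
\int_1^T\![G(t)-G(-t)]\frac{{\rm d}t}t=i\!\int_{-\pi}^0\![G(Te^{i\alpha})-G(e^{i\alpha})]\df\alpha .
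\]
The imaginary part of the right side is bounded in $T$, so $F$ contributes zero.
\end{proof}

We call $w\notin\Gamma$ \emph{unencircled} if $n(w)=0$. Whether or not $0\in\Gamma$, we can define
\[
\nu(E)=\lim_{\epsilon\to0}\ \inf\{n(w):\ |w|<\epsilon,\ w\notin\Gamma\},
\]
with $\inf\emptyset=\infty$. Thus $\nu(E)=0$ says that there are unencircled points arbitrarily close to the origin.

A real zero $t_0$ of $E$ has \emph{positive order} if, for some $\alpha>0$ that may depend on $t_0$,
\[
\frac1h\int_{t_0-h}^{t_0+h}|E(t)|\df t=O(h^\alpha),\qquad h\to0.
\]
We call a signal \emph{regular} if all but countably many of its real zeros have positive order, or if $\int_\D|f'|^2\df A<\infty$, where $A$ is area. Band-limited signals, locally H\"older signals and signals with countably many real zeros are regular. So are signals whose trajectory has finite length: then $f'\in H^1$ by the theorem of F. and M. Riesz, and the area integral is finite by Hardy's inequality.

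A \emph{Carleson set} is a nonempty closed set $K\subset\T$ with $\int\log d(\xi,K)\df m(\xi)>-\infty$. Equivalently, $m(K)=0$ and the lengths of the complementary arcs satisfy $\sum|I|\log(1/|I|)<\infty$. The next lemma adapts an argument of \cite{Carleson52}.

\begin{Le}\label{le:carl}
If $E$ is regular, then $\sigma$ is concentrated on a countable union of Carleson sets.
\end{Le}

\begin{proof}
Let $I(\zeta,h)$ be the set of points within arc distance $h$ of $\zeta$. For an integer $p\ge1$, let $Z_p$ be the set of $\zeta\in\T$ such that
\[
\int_{I(\zeta,h)}|f(\xi)|\,|{\rm d}\xi|\le p\,h^{1+1/p}\quad\text{for }0<h\le2\pi .
\]
This set is closed, and it is null because $f\ne0$ almost everywhere. Suppose it is nonempty. A complementary arc $I$ lies in $I(\zeta,|I|)$, where $\zeta\in Z_p$ is one of its ends. Jensen's inequality gives
\[
\int_I\log|f|\,|{\rm d}\xi|\le|I|\log\big(p|I|^{1/p}\big).
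\]
Summing over $I$ and using $\log|f|\in L^1$, we see that $Z_p$ is a Carleson set.

The measure $\sigma$ is concentrated on the boundary zeros of $f$ and the point $1$. Zeros of positive order belong to $\bigcup Z_p$, and single points are Carleson sets. This settles the first kind of regularity. For the second kind, Carleson's formula \cite{Carleson60} gives
\[
\iint\frac{|f(\xi)|^2}{|\xi-\zeta|^2}\df m(\xi)\df\sigma(\zeta)\le C\int_\D|f'|^2\df A .
\]
The inner integral is therefore finite for $\sigma$-almost every $\zeta$. At such a point, the Cauchy--Schwarz inequality bounds the integral of $|f|$ over $I(\zeta,h)$ by $Ch^{3/2}$, so $\zeta\in\bigcup Z_p$.
\end{proof}

\begin{Le}\label{le:dom}
Let $K\subset\T$ be closed, nonempty and null. There is a bi-Lipschitz map $\psi$ of $\overline\D$ into itself, conformal in $\D$ and with $\psi(0)=0$, such that:
\begin{enumerate}
\item[(i)] $d(z,K)^2\le C(1-|z|)$ for $z\in\psi(\overline\D)$;
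\item[(ii)] $\psi(\overline\D)\cap\T=K$, so that $\psi(\xi)\in\D$ for almost every $\xi\in\T$;
\item[(iii)] if the singular measure of $g\in H^\infty$ gives positive mass to $K$, then $g\circ\psi$ is not outer.
\end{enumerate}
\end{Le}

\begin{proof}
Put $a(x)=0$ for $e^{ix}\in K$, and on each complementary interval $(x_1,x_2)$ put
\[
a(x)=\frac{(x-x_1)^2(x_2-x)^2}{(x_2-x_1)^2}.
\]
Then $a'$ is Lipschitz and $a(x)$ is comparable to $d(e^{ix},K)^2$. Let $\psi$ map $\D$ conformally onto $\Omega=\{\rho e^{ix}:0\le\rho<e^{-a(x)}\}$, with $\psi(0)=0$. The boundary is Dini-smooth, so $\psi'$ extends continuously and without zeros to $\overline\D$ \cite[Thm.~3.5]{Pommerenke}, and $\psi$ is bi-Lipschitz. Properties (i) and (ii) follow from the definition of $\Omega$. We also have $1-|z|\le Cd(z,K)^2$ on $\partial\Omega$.

Let $\mu\ne0$ be the restriction to $K$ of the singular measure of $g$. By the last inequality, $P[\mu]\le C$ on $\partial\Omega\setminus K$. If $g\circ\psi$ were outer, its factor $S_\mu\circ\psi$ would be outer, and we would get $P[\mu]\le C$ throughout $\Omega$. But $\Omega$ contains every radius ending in $K$, and $P[\mu]$ is unbounded on some of them.
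\end{proof}

\begin{Th}\label{th:cont}
Let $E$ be a regular signal, let $h_1,\dots,h_J$ be arbitrary fixed signals, and let
\[
E_k=E+\sum_{j=1}^J c_{kj}h_j,\qquad c_{kj}\to0\ \text{ as }k\to\infty .
\]
Then the outer factors $F_k$ of $E_k$ converge in $H^2$ to the outer factor $F$ of $E$, and $N(E)\le\liminf_k N(E_k)$. In particular,
\begin{equation}
N(E)\le\nu(E). \label{lower}
\end{equation}
\end{Th}

\begin{proof}
Write $f_k=\Theta_kF_k$ for the corresponding functions in the disc. After scaling and discarding finitely many terms, we may assume that $|f_k|\le1$ and that $|f_k(z_0)|\ge c$ at some fixed $z_0\in\D$. The harmonic functions $-\log|F_k|$ are nonnegative and bounded at $z_0$. By Harnack's inequality, uniformly in $k$,
\[
F_k(0)\ge c,\qquad \big|\nabla\log|F_k(z)|\big|\le C(1-|z|)^{-2}.
\]
On the disc with center $z$ and radius $(1-|z|)^2/2$ we thus have $|f_k|\le|F_k|\le C|F_k(z)|$. Cauchy's estimates give
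\begin{equation}
|f_k^{(j)}(z)|\le C_j|F_k(z)|(1-|z|)^{-2j}. \label{der}
\end{equation}

Choose a basis $f,g_1,\dots,g_p$ of the space spanned by $E,h_1,\dots,h_J$, transferred to the disc. Its Wronskian $W$ is not identically zero. The Wronskian of $f_k,g_1,\dots,g_p$ equals $a_kW$, where $a_k\to1$ is the coefficient of $f$ in $f_k$. Expand this determinant using (\ref{der}) and Cauchy's estimates for the $g_j$. With $q=p(p+1)$ and $k$ large, we obtain
\begin{equation}
(1-|z|)^q|W(z)|\le C|F_k(z)|,\qquad z\in\D. \label{wr}
\end{equation}
The left side does not depend on $k$.

From any subsequence we can extract another along which $F_k\to G$ and $\Theta_k\to\Psi$ locally uniformly. Then $f=\Psi G$, $|\Psi|\le1$, $G(0)>0$, and $G$ has no zeros. Fatou's lemma applied to $\log|F_k|=P[\log|f_k|]$ gives $|G|\le|F|$. The functions $G/F$ and $\Psi$ are bounded by one and have product $\Theta$, so both are inner. Hence $G=S_{\sigma'}F$ with $0\le\sigma'\le\sigma$.

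Suppose that $\sigma'\ne0$. By Lemma \ref{le:carl}, $\sigma'(K)>0$ for some Carleson set $K$. Let $\psi$ be the map of Lemma \ref{le:dom}, and let $H$ be the outer function with $|H|=d(\cdot,K)$ on $\T$. For each $\zeta\in K$, the outer function $z-\zeta$ has boundary modulus at least $|H|$. Hence $|H(z)|\le d(z,K)$ in $\D$. By (i) and (\ref{wr}), the function $Q=(H^{2q}W)\circ\psi$ satisfies
\[
|Q|\le C|F_k\circ\psi|\le C .
\]
So $Q$ is a nonzero element of $H^\infty$, and $\log|Q|\in L^1(\T)$. By (ii), $F_k\circ\psi\to G\circ\psi$ almost everywhere on $\T$. Each $F_k\circ\psi$ is outer, and dominated convergence gives
\[
\log G(0)=\lim_k\int\log|F_k\circ\psi|\df m=\int\log|G\circ\psi|\df m .
\]
Thus $G\circ\psi$ is outer, contrary to (iii).

We conclude that $F_k\to F$ and $\Theta_k\to\Theta$ locally uniformly along the whole sequence. Since $\|F_k\|_2=\|f_k\|_2\to\|F\|_2$, the outer factors converge in $H^2$. An inner function that is a locally uniform limit of Blaschke products of a fixed finite degree is a Blaschke product of at most that degree. This gives $N(E)\le\liminf N(E_k)$. Finally, (\ref{lower}) follows from Lemma \ref{le:wind} on taking $E_k=E-w_k$, where $w_k\notin\Gamma$, $w_k\to0$ and $n(w_k)\to\nu(E)$. If there is no such sequence, then $\nu(E)=\infty$.
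\end{proof}

For the reverse inequality we must account for the winding produced by the fading of the intensity itself. For $r>0$ define
\[
\kappa(r)=\frac1{2\pi^2}\iint\limits_{|E(t')|\le r<|E(t)|}\frac{\log|E(t)/E(t')|}{(t-t')^2}\df t\df t' .
\]
This number lies in $[0,\infty]$ and depends only on $|E|^2$. Call $r\in(0,\sup|E|)$ \emph{admissible} if the set $\{t:|E(t)|=r\}$ is null and the circle $|w|=r$ meets $\Gamma$ in a set of zero length. For such $r$, let $\bar n(r)$ be the mean of $n(w)$ over that circle.

\begin{Th}\label{th:exact}
Let $E$ be any signal and let $r$ be admissible. Then
\[
\kappa(r)\le\bar n(r)\le\kappa(r)+N(E).
\]
If $\kappa(r)<\infty$, then $E$ is of minimum phase if and only if $\bar n(r)=\kappa(r)$.
\end{Th}

\begin{proof}
For $w\notin\Gamma$, the only possible singular factor of $E-w$ is $e^{-i\omega_0t}$. Its presence forces $f(\rho)\to w$ as $\rho\to1$, so it occurs for at most one $w$. For all other $w\notin\Gamma$, Lemma \ref{le:wind} shows that $n(w)$ counts the solutions of $f=w$ in $\D$.

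Put $v=\log(|f|/r)$ on $\T$ and $X=\{v>0\}$, and define
\begin{align*}
\Delta(z)&=P[v^+](z)-\log^+(|f(z)|/r)\\
&=\min\big\{P[v^+](z),\ P[v^-](z)-\log|\Theta(z)|\big\}.
\end{align*}
The second entry is the minimum when $|f(z)|>r$, and the first is the minimum otherwise. Average Jensen's formula for $f-w$ over $|w|=r$, as in Cartan's identity. This shows that $\int\Delta(\rho\zeta)\df m(\zeta)$ is the integral, against ${\rm d}s/s$ over $\rho<s<1$, of the mean number of solutions of $f=w$ in $|z|<s$. By monotonicity,
\begin{equation}
\bar n(r)=\lim_{\rho\to1}\frac1{1-\rho}\int\Delta(\rho\zeta)\df m(\zeta). \label{cartan}
\end{equation}
By M\"obius invariance of the measure ${\rm d}t\df t'/(t-t')^2$,
\[
\kappa(r)=2\int_X\int_{\T\setminus X}\frac{v^+(\zeta)+v^-(\xi)}{|\zeta-\xi|^2}\df m(\xi)\df m(\zeta).
\]

In (\ref{cartan}), bound $\Delta$ by the second entry for $\zeta\in X$ and by the first for $\zeta\notin X$. The Poisson kernel is at most $(1-\rho^2)/(\rho|\zeta-\xi|^2)$. If $N(E)$ is finite, the mean of $-\log|\Theta(\rho\zeta)|$ is at most $N(E)\log(1/\rho)$. The upper bound follows.

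For almost every $\zeta$ we have $|f(\rho\zeta)|\to|f(\zeta)|\ne r$, so the entry just chosen equals $\Delta(\rho\zeta)$ for $\rho$ near one. Schwarz's lemma gives
\[
\frac{-\log|\Theta(z)|}{1-|z|}\ge\frac{1-|\Theta(0)|}{1+|\Theta(0)|}=:\gamma .
\]
Fatou's lemma now yields $\bar n(r)\ge\kappa(r)+\gamma\,m(X)$. Here $m(X)>0$, and $\gamma>0$ unless $\Theta$ is constant.
\end{proof}

Define the index of the intensity by
\[
\kappa=\lim_{\epsilon\to0}\ \operatorname*{ess\,inf}_{0<r<\epsilon}\kappa(r).
\]

\begin{Co}\label{co:main}
Let $E$ be a regular signal.
\begin{enumerate}
\item[(a)] If there are unencircled points arbitrarily close to the origin, then $E$ is of minimum phase.
\item[(b)] If $\Gamma$ has zero area near the origin, then (\ref{main}) holds. If in addition $\kappa<1$, then $N(E)=\nu(E)$, and the condition in (a) is necessary and sufficient.
\end{enumerate}
\end{Co}

\begin{proof}
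Part (a) follows from (\ref{lower}). In (b), almost every small $r$ is admissible, so we can choose admissible $r_j\to0$ with $\kappa(r_j)\to\kappa$. By Theorem \ref{th:exact}, the circle $|w|=r_j$ contains a point $w\notin\Gamma$ with $n(w)\le N(E)+\kappa(r_j)$. This proves (\ref{main}). Both $N(E)$ and $\nu(E)$ are integers or infinite, so they agree when $\kappa<1$.
\end{proof}

If $0\notin\Gamma$, then $\kappa=0$ and $\nu(E)=n(0)$, and we recover the condition of \cite{Mecozzi}.

Theorem \ref{th:exact} also covers every field $E=\bar E+E_s$ in which $E_s\not\equiv0$ is single-sideband, band-limited and of finite energy. Here $\bar E$ may be zero and real zeros are allowed. Indeed, let $0<r<\sup|E|$ and $r\ne|\bar E|$. Since $E$ is real analytic and tends to $\bar E$, the equation $|E(t)|=r$ has finitely many solutions, so $r$ is admissible. Also $\kappa(r)<\infty$: near those solutions $\log|E|$ is Lipschitz, and elsewhere it suffices that $\log|E(t)|/(1+t^2)$ is integrable. Averaging ${\rm Im}\,[\dot E/(E-w)]$ over $|w|=r$ identifies $\bar n(r)$, and the necessary and sufficient condition for minimum phase becomes
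\[
-\frac1{2\pi}\int_{|E(t)|>r}{\rm d}\arg E(t)=\kappa(r).
\]

\section{The regularity that the condition requires}\label{sec:sharp}

A \emph{modulus of continuity} is a continuous, nondecreasing, concave function $\eta$ on $[0,\infty)$ that vanishes only at zero. A signal has modulus $\eta$ if $|E(t)-E(t')|\le C\eta(|t-t'|)$ for some $C$.

\begin{Th}\label{th:sharp}
For a modulus of continuity $\eta$, the following are equivalent:
\begin{enumerate}
\item[(a)] every signal with modulus $\eta$ and $\nu(E)=0$ is of minimum phase;
\item[(b)] $\eta(\delta)=O(\delta^\alpha)$ as $\delta\to0$, for some $\alpha>0$.
\end{enumerate}
If (b) fails, there are a signal $E$ with modulus $\eta$, tending to zero at $\pm\infty$, and positive numbers $w_k\to0$ outside $\Gamma$, such that every $E-w_k$ is of minimum phase but $E$ is not.
\end{Th}

\begin{proof}
Corollary \ref{co:main} shows that (b) implies (a). Suppose that (b) fails. We start from a covering map that omits a sparse sequence of values, and restrict it twice so as to gain continuity without losing its singular factor.

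Replacing $\eta$ by $\min(\eta,1)$, put $\ell(T)=-\log\eta(e^{-T})$ for $T\in\R$. This function is nonnegative and nondecreasing, and tends to infinity as $T\to\infty$. Concavity of $\eta$ gives
\begin{equation}
\ell(T+T')\le\ell(T)+T',\qquad T'\ge0. \label{sub}
\end{equation}
The failure of (b) means that $\liminf_{T\to\infty}\ell(T)/T=0$. We can therefore choose numbers $s_k$ with
\begin{equation}
s_1\ge2,\quad s_{k+1}\ge2s_k,\quad \ell(k^3s_k)\le2^{-k}s_k. \label{sk}
\end{equation}
Put $w_k=e^{-s_k}$ and $D=\D\setminus\{0,w_1,w_2,\dots\}$. Let $\Pi:\D\to D$ be a universal covering map with $\Pi(0)=e^{-1}$. Its radial limits lie on $\partial D$, and $\partial D\cap\D$ is countable, so $\Pi$ is inner \cite{Tsuji}. It has no zeros, and hence $u=-\log|\Pi|=P[\sigma]$ for a singular probability measure $\sigma$.

\emph{Step 1: an area estimate.} For $j\ge2$ let
\[
R_j=\{w\in D:\ 2^{j-1}\le-\log|w|\le2^{j+2}\},
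\]
and let $\mathcal A_j$ be its hyperbolic area in $D$. We normalize the hyperbolic density of $\D$ to be $1/(1-|z|^2)$. Call $j$ \emph{critical} if $[2^{j-2},2^{j+3}]$ contains some $s_k$. This interval contains at most six of the $s_k$, and each $s_k$ lies in at most six such intervals. We claim that
\begin{equation}
\mathcal A_j\le C\ \text{ always},\quad \mathcal A_j\le C2^{-j}\ \text{ if $j$ is not critical}. \label{area}
\end{equation}
The map $\xi\mapsto e^{-\xi}$ covers $D$ by the right half plane punctured at the points of $s_k+2\pi i\mathbb Z$. Thus $\mathcal A_j$ is the hyperbolic area there of the rectangle $2^{j-1}\le{\rm Re}\,\xi\le2^{j+2}$, $|{\rm Im}\,\xi|\le\pi$. The density is at most $1/\delta$, where $\delta$ is the distance to the boundary. If $j$ is not critical, then $\delta\ge2^{j-2}$ on the rectangle, which gives the second bound. Within distance $1/2$ of a puncture, comparison with a punctured unit disc bounds the density by $1/(2\delta\log(1/\delta))$, which is square integrable. Also $|\xi-s_k|^{-2}$ has bounded integral over $|{\rm Im}\,\xi|\le\pi$, $|\xi-s_k|\ge1/2$. Each of the at most six relevant punctures thus adds a bounded amount, and (\ref{area}) follows.

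Littlewood's inequality gives, for $|w|\le e^{-2}$,
\[
\sum_{\Pi(z)=w}\log\frac1{|z|}\le\log\Big|\frac{1-w/e}{w-1/e}\Big|\le C .
\]
Since $\Pi$ is a local hyperbolic isometry, a change of variables yields
\begin{equation}
\int_{\Pi^{-1}(R_j)}\frac{{\rm d}A}{1-|z|}\le4\!\int_{\Pi^{-1}(R_j)}\!\frac{\log(1/|z|)}{(1-|z|^2)^2}\df A\le C\mathcal A_j. \label{pull}
\end{equation}

\emph{Step 2: a thin set carrying singular mass.} We find a closed null set $K$ with $\sigma(K)>0$ such that, for every integer $M\ge1$,
\begin{equation}
\ell_M(z):=-\log\eta\big(d(z,K)^M\big)\ \text{ is integrable on }\T. \label{thin}
\end{equation}
Let $\tau_j(\zeta)$ be the length, measured by ${\rm d}\rho/(1-\rho)$, of the set of $\rho\in[0,1)$ with $2^j\le u(\rho\zeta)<2^{j+1}$. For fixed $j$ and $\rho$, put
\begin{align*}
X_\rho&=\{\zeta\in\T:2^j\le u(\rho\zeta)<2^{j+1}\},\\
Y_\rho&=\{\xi\in\T:\Pi(\rho\xi)\in R_j\}.
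\end{align*}
By Harnack's inequality, $Y_\rho$ contains an arc of length $c(1-\rho)$ centered at each $\zeta\in X_\rho$. Thus $P[1_{Y_\rho}](\rho\zeta)\ge c$ on $X_\rho$. By symmetry of the Poisson kernel,
\[
c\,\sigma(X_\rho)\le\int_{Y_\rho}u(\rho\xi)\df m(\xi)\le2^{j+2}m(Y_\rho).
\]
The set $Y_\rho$ is empty for $\rho<1/3$, where $u<2$. Integrating in $\rho$ and using (\ref{pull}), we get $\int\tau_j\df\sigma\le C2^j\mathcal A_j$.

Define the increasing sequence
\[
b_j=j^2+\max\{k^2s_k:\ s_k\le2^{j+3}\},
\]
with $\max\emptyset=0$. By (\ref{area}), $2^j\mathcal A_j/b_j$ is at most $C/j^2$ if $j$ is not critical, and at most $C/k^2$ if $s_k\in[2^{j-2},2^{j+3}]$. Hence $\sum_j\tau_j/b_j<\infty$ at $\sigma$-almost every $\zeta$. Also $u(\rho\zeta)\to\infty$ at $\sigma$-almost every $\zeta$. At a point with both properties, the set $\{\rho:u(\rho\zeta)<2^j\}$ has length at most $C(\zeta)b_j$ for all $j\ge2$. Consequently, for some constant $B\geq1$, the closed set
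\[
K=\bigcap_{j\ge2}\Big\{\zeta\in\T:\max_{0\le\rho\le1-e^{-Bb_j}}u(\rho\zeta)\ge2^j\Big\}
\]
has $\sigma(K)>0$.

If $\xi\in\T$ and $d(\xi,K)\le e^{-Bb_j}$, then $u\ge2^j$ at some $z$ with $|z-\xi|\le2(1-|z|)$. The weak-type inequality for the nontangential maximal function gives
\[
m\{\xi:\ d(\xi,K)\le e^{-Bb_j}\}\le C2^{-j}.
\]
So $K$ is null, and (\ref{thin}) follows if $\sum_j2^{-j}\ell(MBb_j)<\infty$. Group the indices $j$ according to the $k$ that attains the maximum in $b_j$. By (\ref{sub}), the sum is at most
\[
C_M+\sum_k\frac{16}{s_k}\,\ell(MBk^2s_k).
\]
By (\ref{sk}), the $k$th term is at most $16\cdot2^{-k}$ once $k\ge MB$. This proves (\ref{thin}).

\emph{Step 3: restriction to a Lipschitz domain.} By (\ref{thin}) we can choose constants $\Lambda_M$ so large that
\[
L=1+\sum_{M\ge1}(M\ell_M-\Lambda_M)^+
\]
is integrable on $\T$. Put $V=P[L]\ge1$. The arc $\{\xi:|\xi-z|\le2(1-|z|)\}$ has harmonic measure at least $c$ as seen from $z$, and $d(\xi,K)\le3d(z,K)$ on it. By (\ref{sub}), $V\ge cM\ell_M-C_M$ in $\D$, with $c$ independent of $M$. Since $\ell_{M'}\ge\ell_M-\ell(0)$ for $M'\ge M$, it follows that for every $\epsilon>0$ and every $M$,
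\begin{equation}
\epsilon V\ge2\ell_M-C_{\epsilon,M}\quad\text{in }\D. \label{V}
\end{equation}

Let $u_K=P[\sigma|_K]\le u$. By differentiation of measures, for $\sigma$-almost every $\zeta\in K$ the ratios $\int_IL\df m/\sigma(K\cap I)$ are bounded over all arcs $I$ centered at $\zeta$. The Poisson kernel at $\rho\zeta$ is a positive superposition of indicators of such arcs. So $V/u_K$ is bounded on the radius to $\zeta$, and by Harnack's inequality on the region $|z-\zeta|<4(1-|z|)$. Fix $\epsilon>0$ so small that the closed set $K'$ of those $\zeta\in K$ for which $u_K\ge\epsilon V$ throughout this region has $\sigma(K')>0$.

Let $\mathcal B=\{z\in\D:u_K(z)<\epsilon V(z)\}$. A point $z_0=(1-y_0)e^{ix_0}\in\mathcal B$ satisfies $|z_0-\zeta|\ge4y_0$ for all $\zeta\in K'$, and in particular $y_0\le1/2$. Define
\[
a(x)=\sup\{y_0-|x-x_0|:\ (1-y_0)e^{ix_0}\in\mathcal B\},
\]
where $x_0$ ranges over $\R$. This function is periodic and $1$-Lipschitz, and $a\le1/2$. It is positive when $e^{ix}\notin K$, because $u_K$ tends to zero there. By continuity, $a\ge0$ everywhere. The Lipschitz Jordan domain
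\[
\Omega_1=\{\rho e^{ix}:\ 0\le\rho<1-a(x)\}
\]
misses $\mathcal B$, and $\overline\Omega_1\cap\T\subset K$. From (\ref{V}) we get, for every $M$,
\begin{equation}
|\Pi(z)|\le C_M\,\eta\big(d(z,K)^M\big)^2,\qquad z\in\Omega_1. \label{decay}
\end{equation}

Next put $u'=P[\sigma|_{K'}]\le u_K$. We claim that
\begin{equation}
u'\le36\,\epsilon V\quad\text{on }\D\setminus\Omega_1. \label{outside}
\end{equation}
Let $z=(1-y)e^{ix}$ with $0<y<a(x)$. There is $z_0\in\mathcal B$ with $y+|x-x_0|<y_0$, and then $|z-z_0|\le2y_0$. Hence $|z-\zeta|\ge|z_0-\zeta|/2$ for $\zeta\in K'$, and $|z-\xi|\le3|z_0-\xi|$ for $\xi\in\T$. Comparing Poisson kernels gives
\[
u'(z)/V(z)\le36\,u'(z_0)/V(z_0)<36\,\epsilon .
\]
The case $y=a(x)$ follows by continuity.

Let $\psi_1$ map $\D$ conformally onto $\Omega_1$. Since $\Omega_1$ is a quasidisc, $\psi_1$ extends to a homeomorphism of the closures that is H\"older with some exponent $\beta>0$ \cite[Ch.~5]{Pommerenke}. By (\ref{decay}), $g=\Pi\circ\psi_1$ is continuous on $\overline\D$. Its zero set is $K_1=\psi_1^{-1}(\overline\Omega_1\cap\T)$, which is null because $g\not\equiv0$. On $\overline\D$, $g$ takes none of the values $w_k$.

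Suppose that $g$ were outer. Its factor $S_{\sigma|_{K'}}\circ\psi_1$ would be outer too, so $u'\circ\psi_1$ would be the Poisson integral of its boundary values. By (\ref{outside}), these are almost everywhere at most those of $36\,\epsilon V\circ\psi_1$. A positive harmonic function dominates the Poisson integral of its boundary values. Thus (\ref{outside}) would hold in $\Omega_1$ as well, and hence in all of $\D$. This would give $\sigma|_{K'}\le36\,\epsilon L\,m$, which is impossible because $m(K')=0<\sigma(K')$.

So $g$ has a nonzero singular measure, which is concentrated on $K_1$. Taking $M\ge2/\beta$ in (\ref{decay}) and using the concavity of $\eta$, we also have
\begin{equation}
|g(z)|\le C\eta\big(d(z,K_1)^2\big)^2,\qquad z\in\overline\D. \label{g}
\end{equation}

\emph{Step 4: the modulus of continuity.} Let $\psi$ be the map of Lemma \ref{le:dom} for $K_1$, and put $f=g\circ\psi$. This function is continuous on $\overline\D$ and omits every $w_k$ there. By (iii) it is not outer.

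For $\xi\in\T$ write $d=d(\xi,\psi^{-1}(K_1))$. As $\psi$ is bi-Lipschitz, (\ref{g}) gives $|f(\xi)|\le C\eta(d^2)^2\le C\eta(d^2)$, and (i) gives $1-|\psi(\xi)|\ge cd^2$. The Schwarz--Pick lemma applied to $\sqrt g$ gives $|g'(z)|\le2|g(z)|^{1/2}/(1-|z|^2)$. Therefore
\[
|f'(\xi)|\le C\eta(d^2)/d^2\qquad\text{when }d>0 .
\]
Consider an arc of length $\delta\le1$. If $d^2\ge\delta$ all along it, then $|f'|\le C\eta(\delta)/\delta$ there, by concavity. Otherwise $d\le2\sqrt\delta$ all along it, and $|f|\le C\eta(\delta)$ there. In both cases $f$ oscillates by at most $C\eta(\delta)$ on the arc.

Rotate the disc so that $f(1)=0$, and put $E(t)=f((t+i)/(t-i))$. This signal has modulus $\eta$, tends to zero at $\pm\infty$, and is not of minimum phase. Each $f-w_k$ is continuous and zero-free on $\overline\D$, hence outer. So $w_k\notin\Gamma$, $n(w_k)=0$ and $\nu(E)=0$.
\end{proof}

\section{Removing the carrier in a Kramers--Kronig receiver}

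An ideal KK receiver measures $|E|^2$ and returns, up to a constant phase, the field of modulus $|E|$ and phase (\ref{hilbert}). We denote its output by $\mathcal K E$ and normalize it to be the outer factor. In general, uniform convergence of intensities does not imply convergence of outer factors. One also needs uniform integrability of the logarithms \cite{Barclay}. Theorem \ref{th:cont} shows that for regular signals no such extra hypothesis is needed when a carrier or finitely many pilots are varied.

\begin{Co}\label{co:kk}
Let $E$ be a regular signal and let $h_1,\dots,h_J$ be fixed signals. As $(c_1,\dots,c_J)\to0$,
\[
\int_\R\Big|\mathcal K\Big(E+\sum_jc_jh_j\Big)-\mathcal KE\Big|^2\frac{{\rm d}t}{1+t^2}\to0 .
\]
If $E$ is nonconstant and is locally H\"older or has a trajectory of finite length, then the set of carriers $c\in\mathbb C$ for which $E+c$ is of minimum phase is closed. It contains the closure of the set of $c$ for which $-c$ is unencircled.
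\end{Co}

\begin{proof}
The first statement is the $H^2$ convergence in Theorem \ref{th:cont}, written on the real line. Under the further hypotheses every $E+c$ is a regular signal, so $N(E+c)$ is lower semicontinuous in $c$ by the same theorem. The last statement follows from Lemma \ref{le:wind}.
\end{proof}

This justifies, for all regular signals, the limit of vanishing carrier proposed in \cite{Mecozzi}. For the signal of Theorem \ref{th:sharp} that limit gives the wrong answer. The receiver recovers every $E-w_k$ up to a constant phase, and these fields converge uniformly to $E$. Yet the receiver fails on $E$ itself.

\section{Examples}

We first evaluate $\kappa$ in a simple case. Suppose that $E$ has a nonzero limit at infinity and finitely many real zeros, near each of which it is analytic. The outer factor $F$ has the same properties, and by Theorem \ref{th:exact} the number $\kappa(r)$ is the mean winding number of $F$ on $|w|=r$. Near a boundary zero of multiplicity $p$, the function $F$ is the $p$th power of a conformal coordinate. On average, $p/2+o(1)$ of the $p$ nearby solutions of $F=w$ lie in the disc as $r\to0$. Hence $\kappa$ is half the number of real zeros, counted with multiplicity. In particular, one simple passage through the origin gives $\kappa=1/2$, and Corollary \ref{co:main} is then a necessary and sufficient condition.

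Necessity can fail at $\kappa=1$. The signal
\[
E(t)=\frac{4+it}{(1+it)^3}
\]
is of minimum phase. With $s=it$, the equation $E=w$ reads $w(1+s)^3=4+s$, and its roots sum to $-3$. As $w\to0$, one root tends to $-4$. The other two are asymptotic to $\pm w^{-1/2}$ and their sum tends to $1$, so at least one has positive real part. Thus $\nu(E)\ge1$. Outside one direction of approach, exactly one root eventually has positive real part, so $\bar n(r)\to1$ and $\kappa=1$. The upper bound in (\ref{main}) is attained.

Finally, some information beyond the curve is indispensable for a necessary and sufficient condition. For $a\ge1/2$ and $0\le\arg z\le\pi$, put
\[
h_a(z)=a\Big(z-\frac1z\Big)+\log z,\qquad E_a(t)=\frac{h_a(-t)-i\pi}{h_a(-t)+i}.
\]
Since ${\rm Im}\,h_a\ge0$, each $E_a$ is a signal, with value $1$ at $t=0$ and at infinity. On the real axis, $h_a'=(az^2+z+a)/z^2\ge0$. So $h_a$ maps the negative axis increasingly onto $\R+i\pi$, and the positive axis increasingly onto $\R$. All the $E_a$ therefore trace the same oriented curve and differ only by a change of time. Their only real zero is $t=1$, where they are analytic, so they have no singular factor.

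With $z=-e^{v}$, $v=x-iy$ and $0<y<\pi$, the zeros in the half plane are the solutions of $v=2a\sinh v$. For $a=1$ there is one with $x=0$ and $y=2\sin y$. For $a=1/2$ the equations are
\[
\sinh x\cos y=x,\qquad\cosh x\sin y=y .
\]
They exclude $x=0$. For $x\ne0$ they give $0<y<\pi/2$ and $(\tan y)/y=(\tanh x)/x<1$, which is impossible. Hence $E_{1/2}$ is of minimum phase and $E_1$ is not.

\section{Time-frequency duality}

Exchanging time and frequency turns a signal into the bounded continuous transfer function of a causal filter. The half plane and the sense of rotation are reversed, and $\Gamma$ becomes the closure of the Nyquist plot. Suppose, for instance, that a nonzero causal impulse response $h$ satisfies $\int(1+t)^\alpha|h(t)|\df t<\infty$ for some $\alpha>0$. Its transfer function is H\"older and tends to zero at infinity, so the plot always reaches the origin and the usual winding number is undefined. By Corollary \ref{co:main}, if there are unencircled points arbitrarily close to the origin, then the phase response is determined by the power spectrum through the logarithmic Hilbert transform, up to a constant.

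\section{Conclusions}

For regular signals, including all locally H\"older ones and all those with a trajectory of finite length, the winding numbers about points near the origin bound the degree of the all-pass factor from above. They determine it when the trajectory has zero area near the origin and $\kappa<1$. For other signals, Theorem \ref{th:exact} gives a necessary and sufficient condition at any admissible level where $\kappa(r)$ is finite. The H\"older condition cannot be replaced by any weaker modulus of continuity. For an arbitrary signal, the proof of Theorem \ref{th:cont} shows that an all-pass factor that escapes the test $\nu=0$ has no zeros and gives no singular mass to any Carleson set. We do not know whether every such factor can escape it.

\end{document}
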